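# Constant-Factor Approximation of Connected Scan Statistics on Every Graph with Semi-Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph scan statistics locate an anomaly by maximizing a score over the connected subgraphs of a network. This problem is NP-hard, and the algorithms that guarantee a near-optimal score take time exponential in the size of the solution. The known hard instances, however, use carefully placed p-values, whereas the method itself presumes that ordinary nodes produce random ones. We study the problem under that presumption. The graph is arbitrary, the p-values start out independent and uniform, and an adversary who sees them may lower any of them by any amount. We give a polynomial-time algorithm that, with probability $1-O(1/n)$, finds a connected subgraph whose Berk–Jones or higher criticism score is at least an absolute constant times the optimum, with or without a bound on the size of the subgraph. The same holds for the positive elevated mean statistic on independent unit-variance Gaussian data with nonnegative means. We also prove two lower bounds for the Berk–Jones statistic. With arbitrary p-values, approximation within $n^{1-\epsilon}$ is NP-hard. With purely uniform p-values, there is no polynomial-time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our constant is very small, so the results concern complexity and not practical performance.

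**Additional Key Words and Phrases:** Scan statistics, anomalous subgraph detection, approximation algorithms, semi-random models

## 1 INTRODUCTION

Disease surveillance, the monitoring of water and road systems, and event detection in social media all call for finding a connected part of a network that is more active than it should be. *Scan statistics* (Kulldorff 1997) turn this task into an optimization problem. Every node reports a measurement or a p-value, every set of nodes receives a score that measures its evidence against the null hypothesis, and one reports the connected set with the highest score.

Cadena et al. (2019) proved that this problem is NP-hard for the Berk–Jones statistic. They also gave algorithms whose running time is exponential only in the solution size $k$, and ran them with $k\le 10$ after contracting groups of significant nodes. For larger solutions one has to rely on heuristics. Large solutions are not unusual: on many graphs, noise alone produces them (Section 3.5).

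The hardness proof places the p-values by hand. A scan statistic, though, is meant for data in which unaffected nodes have random p-values and affected nodes have smaller ones. This raises the question we answer here. *Can the connected scan statistic be approximated in polynomial time on every network, when the data follow the model that the statistic is designed to test?*

To see the difficulty, consider sensors along a system of pipes. At significance level $\alpha$, give a significant sensor weight $1-\alpha$ and any other sensor weight $-\alpha$. A high-scoring set of $k$ sensors may have weight only slightly above $\sqrt k$, while its positive and negative parts are both of order $k$. Steiner tree algorithms lose a constant factor on one of these parts, and that destroys the difference. Where the network branches at almost every node, noise alone gives weight of order $k$ and the problem does not arise. In general, however, there are unbranched stretches of many lengths, and the optimum can combine small gains from all of these scales.

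### 1.1 Contributions

(1) We give a *polynomial-time constant-factor approximation on every graph* for the Berk–Jones and higher criticism statistics (Theorem 3.3). It holds with high probability when the p-values are obtained by lowering independent uniform ones, and it holds for every bound on the solution size. Nothing is assumed about the number, shape or strength of the anomalies.

(2) We prove the same guarantee for the positive elevated mean statistic on independent unit-variance Gaussian data with nonnegative means.

(3) For the Berk–Jones statistic, we show that *the randomness and the constant loss are both necessary*. Arbitrary p-values make approximation within $n^{1-\epsilon}$ NP-hard (Theorem 3.1). Even under the null hypothesis, some constant loss is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.2).

The main tool is a deterministic procedure that assigns a nonnegative prize to each local region of a graph with signed weights. It then realizes a quarter of the prizes of any connected union of regions, up to error terms that we control when the noise is random.

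We have not optimized the constant or the running time, and we report no experiments. Statistics with unequal baseline counts, such as the general Kulldorff statistic, are not covered.

## 2 RELATED WORK

Table 1 compares guarantees for the Berk–Jones statistic on general graphs. We know of no earlier polynomial-time algorithm with a constant or polylogarithmic guarantee on all graphs, even for null data.

**Table 1. Methods for the Connected Berk–Jones Statistic**

| Method | Data | Time | Guarantee |
|---|---|---|---|
| Chen and Neill (2014) | Arbitrary | Polynomial | None in general |
| Wu et al. (2016) | Arbitrary | Polynomial | Relative to a chosen spanning tree |
| Cadena et al. (2019) | Arbitrary | $2^{O(k)}\mathrm{poly}(n)$ | Optimal among sets of size at most $k$ |
| This article | Semi-random | Polynomial | Constant factor, for every $k\le n$ |

### 2.1 Optimization of Parametric Scan Statistics

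Exact methods take exponential time in the worst case (Speakman et al. 2015). For the underlying maximum-weight connected $k$-subgraph problem with polynomially bounded weights, Gaspers (2026) obtains time $O(1.6444^n)$. Zhou and Chen (2016) analyze sparse optimization methods under a restricted convexity condition on the objective. Another line of work determines which signals can be detected, mainly on lattices (Arias-Castro et al. 2011; Qian and Saligrama 2014). On lattices, the heaviest connected set under independent weights has also been studied as a *greedy lattice animal* (Dembo et al. 2001).

### 2.2 Optimization of Non-Parametric Scan Statistics

Chen and Neill (2014) grow subgraphs greedily. Wu et al. (2016) restrict the search to heuristically chosen spanning trees. Our algorithm also ends by scanning trees, and our work lies in constructing trees that provably suffice. Wang et al. (2022) recalibrate the statistic using null data, which requires solving many random instances on a fixed graph. Our data model follows the monotone adversaries of Blum and Spencer (1995) and Feige and Kilian (2001).

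### 2.3 Network Design

For nonnegative prizes we use the $k$-MST algorithm of Garg (2005). Section 4.1 uses the greedy labeling of Khuller et al. (2014), and our spanning trees with many leaves follow Lu and Ravi (1998). Section 4.2 uses the cactus structure of small cuts (Dinitz et al. 1976). Its counting argument adapts the one behind Jaeger's (1979) covering of a 3-edge-connected graph by three complements of spanning trees. For signed weights, the NetWorth objective is inapproximable in the worst case (Feigenbaum et al. 2001), and Theorem 3.1 rests on the same cancellation.

## 3 PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes. A nonempty set is *connected* if it induces a connected subgraph. We write $N(T,\rho)$ for the set of nodes within distance $\rho$ of $T$. For node weights $X$, let $X(S)=\sum_{v\in S}X_v$. Let $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Logarithms are natural.

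### 3.1 Non-Parametric Scan Statistics

Each node has a p-value $p(v)\in(0,1]$. Let $W(S,\alpha)$ count the nodes of $S$ with $p(v)\le\alpha$, and fix $\alpha_{\max}\in(0,1/2]$. The Berk–Jones and higher criticism statistics are

$$BJ(S)=\max_{\alpha\le\alpha_{\max}}|S|\,KL\!\left(\frac{W(S,\alpha)}{|S|},\alpha\right),\qquad HC(S)=\sup_{\alpha\le\alpha_{\max}}\frac{W(S,\alpha)-\alpha|S|}{\sqrt{\alpha(1-\alpha)|S|}}.$$

Here $KL(a,\alpha)=a\log\frac a\alpha+(1-a)\log\frac{1-a}{1-\alpha}$ for $a>\alpha$, and $KL(a,\alpha)=0$ otherwise. A positive score is attained at an observed p-value.

Write $b=\alpha|S|$, and call $x=W(S,\alpha)-b$ the *excess* of $S$. For $x>0$,

$$\tfrac12\,x\log(1+x/b)\ \le\ |S|\,KL\big(W(S,\alpha)/|S|,\alpha\big)\ \le\ 3x\log(1+x/b).\tag{1}$$

Indeed, with $u=x/(|S|-b)$, the middle expression is $(b+x)\log(1+x/b)+(|S|-b)(1-u)\log(1-u)$. The first term exceeds $x$ by between $\frac12x\log(1+x/b)$ and $x\log(1+x/b)$. The second lies in $[-x,-x+xu]$, and $u\le\min(1,x/b)\le2\log(1+x/b)$.

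### 3.2 Parametric Scan Statistics

For real observations $X_v$, the positive elevated mean statistic is $EMS(S)=X(S)/\sqrt{|S|}$.

### 3.3 Problem Formulation

**Problem 1.** *Given $G$, the data, a score $F$ and an integer $1\le k\le n$, maximize $F(S)$ over connected sets with $|S|\le k$.*

We denote the maximum by $OPT(F,k)$. The case $k=n$ is the unrestricted problem.

### 3.4 Hardness

**Theorem 3.1.** *Let $\alpha_{\max}=1/2$ and $\epsilon>0$. For arbitrary p-values, it is NP-hard to approximate $OPT(BJ,n)$ within a factor $n^{1-\epsilon}$.*

**Theorem 3.2.** *There is $\delta>0$ with the following property for every fixed $\alpha_{\max}\in(0,1/2]$. Suppose that a polynomial-time algorithm, on every graph with independent uniform p-values, finds with probability at least $2/3$ a connected set of score at least $(1-\delta)OPT(BJ,n)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Both proofs are in the Appendix.

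### 3.5 Final Problem Formulation: Semi-Random Data

In the **semi-random model**, independent uniform variables $U_v\in(0,1)$ are drawn on a fixed graph. An adversary sees them and chooses any p-values with $0<p(v)\le U_v$. This includes the null hypothesis. By quantile coupling, it also includes all independent p-values with $\Pr[p(v)\le a]\ge a$ for every $a\in[0,1]$.

In the **Gaussian model**, $X_v=\theta_v+Z_v$. The $Z_v$ are independent standard normal variables, and the unknown means $\theta_v\ge0$ are fixed in advance.

**Theorem 3.3.** *There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm with the following guarantee on every graph. With probability $1-O(1/n)$, for every $k$, it returns a connected set $S$ with $|S|\le k$ and*

$$F(S)\ \ge\ c\cdot OPT(F,k)$$

*in each of these settings:*

*(a) $F$ is $BJ$ or $HC$ in the semi-random model, simultaneously for all choices of the adversary;*

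*(b) $F$ is $EMS$ in the Gaussian model.*

*In (a), the constant in $O(1/n)$ may depend on $\alpha_{\max}$.*

Searching over small sets cannot give this result. Suppose that $G$ is connected and a constant fraction of its nodes have degree at least 3. Lemmas 4.1(d) and 4.2(a) below show that $OPT(BJ,n)=\Omega(n)$ under the null hypothesis, with high probability. Sets of $k$ nodes score at most $k\log(1/\min_vp(v))=O(k\log n)$.

## 4 ALGORITHMS FOR NON-PARAMETRIC SCAN STATISTICS

We first solve a problem about weights. Let $Z_v$ be independent and identically distributed, with

$$\mathbb EZ_v=0,\qquad \mathbb EZ_v^2=\sigma^2\in(0,1],\qquad \mathbb E|Z_v|^j\le2\,j!\,\sigma^2\quad(j\ge1).\tag{2}$$

The algorithm sees only weights $X$ with $X\ge Z$ coordinatewise. Let $M_k$ be the largest weight $X(S)$ of a connected set with at most $k$ nodes.

At level $\alpha$ we take $Z_v=\mathbf 1\{U_v\le\alpha\}-\alpha$ and $X_v=\mathbf 1\{p(v)\le\alpha\}-\alpha$. Then $X(S)$ is the excess of $S$. Condition (2) holds with $\sigma^2=\alpha(1-\alpha)$, because $\mathbb E|Z_v|^j\le\mathbb E|Z_v|=2\sigma^2$. It also holds for standard normal variables.

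In Sections 4.1 and 4.2 we fix integers $k$ and $r$ with

$$r\ge\sigma^{-2},\qquad m:=k/r\ge K_0\log n,\tag{3}$$

where $K_0$ is a large absolute constant. We put

$$t=\sigma\sqrt r\ge1,\qquad \Delta=mt=\sigma^2k/t.$$

Thus $t$ is the typical noise on $r$ nodes, and $\Delta$ is the error from mishandling $m$ such groups. The goal is to find weight $\Omega(\Delta)$ whenever $M_k$ is a large multiple of $\Delta$. We start with two lemmas of standard tools.

**Lemma 4.1.**

*(a) Given prizes $\pi\ge0$ and an integer $\ell\ge1$, one can find in polynomial time a connected set $\mathrm{Quota}(\pi,\ell)$ with at most $2\ell$ nodes whose prize is at least half that of any connected set with at most $\ell$ nodes.*

*(b) For an integer $j\ge1$, a tree with at most $jk$ nodes is a union of at most $2j$ subtrees with at most $k$ nodes each.*

*(c) If $k\ge3$, a tree with $N$ nodes and weight $x\ge0$ has a subtree with at most $k$ nodes and weight at least $x/(1+4N/k)-\max_v(X_v)_-$.*

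*(d) In a connected graph with $j$ nodes of degree at least 3, one can find in polynomial time a spanning tree with at least $j/7$ leaves.*

*Proof.* (a) For polynomially bounded integer prizes, the minimum number of edges in a tree that meets a given prize quota can be approximated within a factor 2 (Garg 2005; Johnson et al. 2000). Scale the prizes so that the largest is $2n$, and round them down. This loses at most $n$, which is at most half the optimum. Try all quotas, and keep the largest for which the tree has at most $2\ell$ nodes.

(b) Cut an Euler tour into segments of $k$ consecutive positions.

(c) Let $h=\lfloor(k-1)/2\rfloor\ge k/4$, and root the tree. Take a deepest node with at least $h$ edges below it. Each of its branches has at most $h$ edges, so some union of branches has between $h$ and $2h-1$ edges. Remove these edges and repeat. This gives $p\le1+4N/k$ edge-disjoint subtrees with at most $k$ nodes each. Their sizes sum to $N+p-1$, so their weights sum to at least $x-(p-1)\max_v(X_v)_-$.

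(d) Take a maximal family of disjoint copies of $K_{1,3}$. Every other node of degree at least 3 has a neighbor in one of them, and we attach it to that neighbor. Each resulting tree has $\ell\ge3$ leaves and at most $\ell+4\le7(\ell-2)$ nodes. Extend this forest to a spanning tree. A nontrivial tree has $2+\sum_v(\deg v-2)_+$ leaves, so the spanning tree has at least $\sum(\ell-2)\ge j/7$ leaves. □

**Lemma 4.2.** *Let $w>0$ and $g(s)=\min(\sigma^2s,\sigma\sqrt s)$. Each statement holds with probability at least $1-e^{-w}$.*

*(a) Let a fixed tree with $N$ nodes be partitioned into a connected core and connected sets $R_i$, each adjacent to the core. Fix $0<\lambda\le1/2$. For every $X\ge Z$, some subtree has weight at least $\frac1{15}\sum_ig(|R_i|)-4\lambda\sigma^2N-w/\lambda$.*

*(b) For a fixed set $J$, we have $\sum_{v\in J}|Z_v|\le4\sigma^2|J|+2w$.*

*(c) In a fixed sequence of $N$ distinct nodes, for all $q$, every family of at most $q$ disjoint intervals satisfies $-\sum_IZ(I)\le t\,(q+4N/r+2w)$.*

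*Proof.* If $|Y|\le|Z_v|$ and $0\le\lambda\le1/2$, then (2) gives

$$\mathbb Ee^{\lambda Y}\le1+\lambda\,\mathbb EY+4\sigma^2\lambda^2.\tag{4}$$

(a) Add to the core those $R_i$ with $Z(R_i)>0$. The resulting weight is at least $Z(\text{core})+\sum_iY_i$, where $Y_i=Z(R_i)_+$. With $s=\sigma^2|R_i|$ we have $\mathbb EZ(R_i)^4\le3s^2+48s$. By Hölder's inequality,

$$\mathbb EY_i=\tfrac12\mathbb E|Z(R_i)|\ge\frac{s^{3/2}}{2\sqrt{3s^2+48s}}\ge\frac{g(|R_i|)}{15}.$$

Since $Y_i\ge0$, we have $\mathbb Ee^{-\lambda Y_i}\le\exp(-\lambda\mathbb EY_i+\lambda^2s/2)$. Apply (4) to $-Z_v$ on the core, multiply, and use Markov's inequality.

(b) By (4), $\mathbb Ee^{|Z_v|/2}\le1+2\sigma^2$. Use Markov's inequality.

(c) Let $\xi_i$ be minus the noise at position $i$. Let $B_i$ be the maximum of $\sum_I(\xi(I)-t)$ over families of disjoint intervals in $[1,i]$, and let

$$D_i=\max_{0\le j\le i}\{B_j+\xi_{j+1}+\dots+\xi_i\}-B_i.$$

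Then $B_0=D_0=0$. With $d=D_{i-1}+\xi_i$, we have $B_i=B_{i-1}+(d-t)_+$ and $D_i=\min(d_+,t)$.

Let $\psi(d)=\int_0^d\min(y_+/t,1)\,dy$. At step $i$, the quantity $B_i+\psi(D_i)$ changes by $Y_i=\psi(D_{i-1}+\xi_i)-\psi(D_{i-1})$. The function $\psi$ is 1-Lipschitz and $\psi'$ is $(1/t)$-Lipschitz. Hence $|Y_i|\le|\xi_i|$, and the mean of $Y_i$ given the past is at most $\sigma^2/(2t)$.

By (4) with $\lambda=1/(2t)$, the conditional mean of $e^{\lambda Y_i}$ is at most $1+2\sigma^2/t^2\le e^{2/r}$. So $B_N\le\sum_iY_i\le2t(2N/r+w)$ with probability at least $1-e^{-w}$. □

### 4.1 First Idea: Branching Produces Weight

Call $G$ **thin** at $(k,r)$ if $|N(T,5r)|\le108k$ for every connected $T$ with $|T|\le k$. Otherwise call it **thick**. In a thick graph, noise alone supplies the weight we need, on a tree that can be chosen without seeing the data.

**Lemma 4.3.** *From $G$, $k$ and $r$, one can compute in polynomial time a tree $\mathrm{Branch}(k,r)$ with at most $27k$ nodes and the following property. If $G$ is thick at $(k,r)$, then with probability at least $1-n^{-11}$, for every $X\ge Z$, it has a subtree of weight at least $\Delta/500$.*

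*Proof.* Put $\rho=5r$. Repeatedly pick the node whose ball of radius $2\rho$ contains the most uncovered nodes, give it that number as its prize, and declare the ball covered. Stop when all nodes are covered, and give the unpicked nodes prize 0. Let $T'=\mathrm{Quota}(\pi,13k)$. The tree consists of a spanning tree of $T'$ and the first $k$ further nodes (or all, if fewer) reached by a breadth-first search from $T'$.

Suppose that $T$ witnesses thickness. By (3), $\rho\le k$. Marking every $\rho$th position of an Euler tour of a spanning tree of $T$ gives $j\le3k/\rho$ nodes whose balls of radius $2\rho$ cover $N(T,\rho)$. Let $U$ be the union of these balls.

Consider the first $j$ picks whose balls meet $U$. If they cover half of $U$, their prizes sum to at least $|U|/2$. Otherwise, at each of these $j$ picks some marked ball still contained $|U|/(2j)$ uncovered nodes, and the same bound follows. These picks are within distance $4\rho$ of $T$, so they lie in a connected set with at most $k+4\rho j\le13k$ nodes. Hence $\pi(T')\ge|U|/4>27k$.

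The prizes in $T'$ count disjoint subsets of $N(T',10r)$, and $|T'|\le26k$. So the search adds $k$ nodes, all at depth at most $10r$. Call an added node *heavy* if it has at least $r$ descendants, itself included. Note that $g(r)=t$.

- If at least $k/(20r)$ heavy nodes have no heavy child, let the $R_i$ be their subtrees. Then $\sum_ig(|R_i|)\ge\Delta/20$.
- Otherwise there are fewer than $k/2$ heavy nodes. Let the $R_i$ be the maximal subtrees of added nodes that are not heavy. Since $g(s)/s$ is nonincreasing, $\sum_ig(|R_i|)\ge(k/2)\,t/r=\Delta/2$.

Apply Lemma 4.2(a) with $\lambda=\eta/t$ and $w=\eta^2m$, where $\eta=10^{-5}$. It gives weight at least $\Delta/300-109\eta\Delta\ge\Delta/500$. The failure probability is at most $n^{-11}$ when $K_0$ is large. □

### 4.2 Second Idea: Local Savings Can Be Combined

In a thin graph we can afford to take whole neighborhoods and then remove their negative parts. We compute the possible savings separately in small clusters, using a relaxation that is exactly solvable.

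**Clusters.** Fix a node $s$. Greedily choose a maximal set of *centers* that contains $s$ and has pairwise distances greater than $r$. A breadth-first search from all centers partitions $V$ into *clusters*. Each cluster is spanned by a tree of depth at most $r$ rooted at its center. It contains the ball of radius $\lfloor r/2\rfloor$ around the center, so it has more than $r/2$ nodes unless it is a whole component of $G$. We list each cluster in preorder, so that the descendants of any node form an interval. None of this depends on the data.

Subdivide every edge between two clusters by a new *midpoint*. Move the weight of each non-center node to the edge joining it to its parent. All other edges have weight 0. For a cluster $C$, let $\hat C$ consist of $C$, the adjacent midpoints, and all edges incident to $C$.

**The relaxation.** In $\hat C$, identify the center and all midpoints into one *root*, and call the resulting multigraph $\Gamma$. Call two nodes of $\Gamma$ equivalent if no set of at most two edges separates them. Let $\Gamma^*$ be the quotient multigraph, with all edges retained.

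Every cut of $\Gamma$ with at most two edges is also a cut of $\Gamma^*$. So no two nodes of $\Gamma^*$ are joined by three edge-disjoint paths, and every edge of $\Gamma^*$ lies on at most one cycle. We can therefore find a maximum-weight connected subgraph $\Gamma_0$ of $\Gamma^*$ containing the root by dynamic programming over the blocks. A loop or a bridge is either kept or dropped, and a cycle is either kept whole or loses one arc.

**Pieces.** Let $V_0$ be the set of nodes of $\hat C$ whose images lie in $\Gamma_0$. The edges outside $\Gamma_0$ are partitioned into *pieces* of two kinds.

- A component $U$ of $\hat C-V_0$, with all its incident edges, is a piece. Its *inner nodes* are those of $U$. It has one *end* for each edge leaving $U$, located at the outer endpoint.
- A single edge outside $\Gamma_0$ with both endpoints in $V_0$ is a piece. Its ends are these endpoints.

Deleting a piece means deleting its edges and inner nodes. The *support* of a piece is the set of nodes whose parent edges it contains. Its *saving* $\mathrm{sav}(P)$ is minus the weight of its support. Distinct pieces have disjoint supports. The *prize* of the cluster is

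$$\pi(C)=X(C)_++\sum_{P}\mathrm{sav}(P)_+ .$$

**Lemma 4.4.** *Let $C$ be a cluster with center $z$.*

*(a) Each piece has at most two ends, and its support is a union of at most four disjoint intervals.*

*(b) Let $A$ be a set of pieces. Every component of $\hat C-A$ that contains neither $z$ nor a midpoint contains at least three ends of pieces of $A$.*

*(c) If $S$ is connected and contains $s$, then $X(S\cap C)\le\pi(C)+(X_z)_-$.*

*Proof.* (a) This is clear for single edges. Otherwise, the image of $U$ in $\Gamma^*$ is connected and disjoint from the connected graph $\Gamma_0$. If three edges joined them, one of these edges would lie on two cycles. So at most two edges leave $U$.

In particular, at most two edges of the cluster tree leave $U$, and $z\notin U$. Hence $U$ is a full rooted subtree, a union of two, or a difference of two. In each case it is a union of at most two intervals. The support consists of $U$ and at most two further nodes.

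(b) Let $Y$ be such a component. It contains a node of $V_0$, since any inner node in $Y$ belongs to an undeleted piece, whose ends are then in $Y$. All edges leaving $Y$ belong to pieces of $A$. If there were at most two of them, they would form a cut of $\Gamma^*$ separating a node of $\Gamma_0$ from the root. This is impossible, because $\Gamma_0$ is connected and uses none of them.

(c) Take the edges of $\hat C$ that arise from edges of $G[S]$, together with the parent edges of the nodes of $(S\cap C)\setminus\{z\}$. Their weight is $X((S\cap C)\setminus\{z\})$. Together with the root they form a connected subgraph of $\Gamma$, since a path in $S$ toward $s$ either leaves $C$ or reaches $z$. So their weight is at most that of $\Gamma_0$, which is $X(C)-X_z+\sum_P\mathrm{sav}(P)$. The center contributes at most $(X_z)_+$ more. □

The relaxation treats every boundary edge as a free connection, and it also identifies nodes inside the cluster. Deleting all the pieces may therefore disconnect the graph. The next lemma shows that a constant fraction of the savings can still be realized. For a union $H$ of clusters, let $H^+$ be $H$ together with all adjacent clusters.

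**Lemma 4.5.** *Let $H$ be a connected union of clusters, and let $H^+$ consist of $q$ clusters. Let $J$ be the set of nodes of $H$ with degree at least 3 in $G$. Let $a_1\ge a_2\ge\cdots$ be the positive savings of the pieces in the clusters of $H$, followed by zeros. In polynomial time one can find a connected set $\mathrm{Glue}(H)\subseteq H^+$ with*

$$X(\mathrm{Glue}(H))\ \ge\ X(H^+)+\frac14\sum_{j\ge4q}a_j-\sum_{v\in J}(X_v)_-.$$

*Proof.* Let $\hat H$ be $G[H^+]$ with the edges between clusters subdivided. It is connected, and it contains $\hat C$ for every cluster $C\subseteq H$. We claim that for every set $A$ of pieces from the clusters of $H$,

$$\hat H-A\text{ has at most }q+\tfrac34|A|\text{ components.}\tag{5}$$

For each cluster $C\subseteq H^+$, delete from the connected graph $\hat C\cap\hat H$ its own pieces in $A$. Call a resulting component a *fragment* if it does not contain the center. By Lemma 4.4(a), each deletion creates at most one new component, so there are at most $|A|$ fragments in total. Each fragment contains an end of a deleted piece of its own cluster.

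At most $q$ components of $\hat H-A$ contain a center. Among the others, let $\nu_1$ contain no midpoint and let $\nu_2$ contain one. A component of the first type is one fragment, and it contains at least three ends by Lemma 4.4(b). A component of the second type contains fragments of two different clusters, and hence at least two ends. Counting fragments and ends gives

$$\nu_1+2\nu_2\le|A|,\qquad 3\nu_1+2\nu_2\le2|A|.$$

Adding these inequalities proves (5).

Now process the pieces with positive saving in decreasing order of saving. Delete a piece whenever the graph stays connected. For connectivity, each piece acts as an edge between its ends, or as a loop if it has only one end. A piece that is not deleted is thus a bridge, and it remains one.

If $h$ of the first $j$ pieces are not deleted, then deleting all $j$ would leave $h+1$ components. By (5), at least $j/4-q+1$ of the first $j$ pieces are deleted. The total saving is therefore at least

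$$\sum_{i\ge0}a_{4q+4i}\ \ge\ \frac14\sum_{j\ge4q}a_j .$$

It remains to return to node weights. Call a surviving node an *orphan* if its parent edge was deleted. Every orphan lies in $H$. An orphan outside $J$ now has degree at most 1, so all such orphans can be removed without disconnecting the rest. Let $\mathrm{Glue}(H)$ be the remaining nodes of $G$. This set is connected. It consists of the centers, the nodes whose parent edges survive, and the orphans in $J$. Its weight is $X(H^+)$, plus the total saving, plus the weights of these orphans. □

We now choose $H$. Place each prize $\pi(C)$ on the center of $C$, and give all other nodes prize 0. Let $H$ be the union of the clusters that meet $\mathrm{Quota}(\pi,217k)$. The two **cluster trees** for $(k,r,s)$ are a spanning tree of $\mathrm{Glue}(H)$ and the spanning tree of $G[H^+]$ given by Lemma 4.1(d).

**Lemma 4.6.** *There are absolute constants $C_1,C_2\ge32$, independent of $K_0$, with the following property. If $G$ is thin at $(k,r)$, then with probability at least $1-n^{-11}$, for every $X\ge Z$ with $M_k\ge C_1\Delta$, there is a node $s$ such that a cluster tree for $(k,r,s)$ has a subtree with at most $C_2k$ nodes and weight at least $\Delta$.*

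*Proof.* All implied constants below are absolute.

*There are few possible regions.* For each $s$, let $\mathcal H_s$ consist of the unions of all clusters that meet a connected set $T$ with $|T|\le434k$. For such a union $H$, we have $H^+\subseteq N(T,4r+1)\subseteq N(T,5r)$. Lemma 4.1(b) and thinness give $|H^+|\le C_2k$ with $C_2=868\cdot108$. So $H^+$ has at most $q^*=2C_2m$ clusters.

Explore $H$ from one of its clusters, recording for each newly encountered cluster whether it belongs to $H$. These at most $q^*$ answers determine $H$. Hence $|\mathcal H_s|\le n2^{q^*}$.

*The noise is small on all of them.* Take $w=q^*+15\log n=O(m)$. For every $s$ and every $H\in\mathcal H_s$, apply Lemma 4.2 three times, with $J$ as in Lemma 4.5.

(i) List $H^+$ cluster by cluster. By part (c), any family of at most $16q^*$ disjoint intervals has total noise at least $-O(\Delta)$.

(ii) By part (b), $\sum_{v\in J}|Z_v|\le4\sigma^2|J|+O(\Delta)$.

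(iii) Every node of $J$ has degree at least 3 in $G[H^+]$, so the tree from Lemma 4.1(d) has at least $|J|/7$ leaves. This tree is determined by $s$ and $H$. Apply part (a) with $\lambda=1/(2t)$, taking the leaves as the sets $R_i$ (and no sets if $J$ is empty). It gives a subtree $L$ with $X(L)\ge\sigma^2|J|/105-O(\Delta)$.

All these statements hold together, for every $X\ge Z$, except with probability $3n^22^{q^*}e^{-w}\le n^{-11}$. Assume that they hold.

*The chosen region has a large prize.* Let $S$ attain $M_k$, and take $s\in S$. The union of the clusters that meet $S$ belongs to $\mathcal H_s$, and their centers are intervals of length 1. By Lemma 4.4(c) and (i), their total prize is at least $M_k-O(\Delta)$.

By thinness there are at most $216m$ of these clusters, and each center is within distance $r$ of $S$. So a connected set with at most $217k$ nodes contains all their centers. The region $H$ chosen by the algorithm therefore belongs to $\mathcal H_s$ and satisfies

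$$\sum_{C\subseteq H}\pi(C)\ge M_k/2-O(\Delta).$$

*The prize is realized.* Clusters are intervals, so (i) gives $X(H^+)\ge\sum_{C\subseteq H}X(C)_+-O(\Delta)$. The saving of a piece is at most minus the noise on its support, so Lemma 4.4(a) and (i) give $\sum_{j<4q}a_j=O(\Delta)$. By (ii) and (iii), $\sum_{v\in J}(X_v)_-\le420X(L)+O(\Delta)$. Lemma 4.5 now yields

$$X(\mathrm{Glue}(H))+420\,X(L)\ \ge\ \frac14\sum_{C\subseteq H}\pi(C)-O(\Delta)\ \ge\ \frac{M_k}8-O(\Delta).$$

For $C_1$ large enough, the right side is at least $421\Delta$. So $\mathrm{Glue}(H)$ or $L$ has weight at least $\Delta$. □

### 4.3 TreeScan

Algorithm 1 tries every scale and both constructions. It does not need to know $\sigma$ or to decide whether the graph is thin. Line 6 is the usual knapsack dynamic program on a tree, so the running time is polynomial.

**ALGORITHM 1:** TreeScan$(G,X,k)$

```
1: Start a list with a spanning tree of Quota(X+, k)
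2: for r = 1 to k
3:     Add Branch(k, r) to the list
4:     for s in V
5:         Add the two cluster trees for (k, r, s) to the list
6: return a heaviest subtree with at most k nodes of any listed tree
```

In line 1, `X+` denotes the prizes $(X_v)_+$.

**Theorem 4.7.** *There are absolute constants $K\ge64$ and $c_1>0$ such that, under (2), the following holds with probability at least $1-n^{-8}$. For every $X\ge Z$, every $k\le n$, and every $y\le M_k$ with*

$$K\sigma\sqrt{k\log n}\ \le\ y\ \le\ 32\sigma^2k,$$

*TreeScan returns a connected set with at most $k$ nodes and weight at least $c_1y$.*

*Proof.* By Lemma 4.2(b), $\max_v|Z_v|\le30\log n$ except with probability $n^{-11}$. Assume this, together with the conclusion of Lemma 4.3 or Lemma 4.6 for each of the at most $n^2$ pairs $(k,r)$ that satisfy (3).

Let $r=\lceil(C_1\sigma k/y)^2\rceil$. Since $C_1\ge32$, we have $(C_1\sigma k/y)^2\ge\sigma^{-2}\ge1$. Hence

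$$\frac y{\sqrt2\,C_1}\le\Delta\le\frac y{C_1},\qquad m=\frac{\Delta^2}{\sigma^2k}\ge\frac{K^2\log n}{2C_1^2}.$$

So (3) holds once $K$ is large in terms of $K_0$, and $M_k\ge C_1\Delta$.

Whether $G$ is thick or thin, some listed tree has a subtree with at most $C_2k$ nodes and weight at least $\Delta/500$. By Lemma 4.1(c), the output has weight at least

$$\frac{\Delta}{500(1+4C_2)}-30\log n .$$

Since $\Delta\ge m\ge K_0\log n$, this is $\Omega(\Delta)=\Omega(y)$ when $K_0$ is large. □

Larger weights are handled by line 1. By Lemma 4.1(a) and (b), its tree has a subtree $T$ with

$$|T|\le k,\qquad \sum_{v\in T}(X_v)_+\ge M_k/8.\tag{6}$$

This subtree can be chosen as a function of the positive parts alone.

**Proof of Theorem 3.3(a).** Run TreeScan for every size bound $k'\le k$. Do so at every observed p-value that is at most $\alpha_{\max}$, and at every grid level $\alpha_{\max}i/n^3$ with $1\le i\le n^3$. Return the highest-scoring set among the outputs and the single nodes. It suffices to compare scores up to a constant factor.

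With probability $1-O(1/n)$, Theorem 4.7 holds at all grid levels and $\min_vU_v\le n^{-1/2}$. Assume this. We may also assume that $n^{-1/2}\le\alpha_{\max}$. Then some single node has $BJ\ge\frac12\log n$ and $HC\ge n^{1/4}/\sqrt2$.

Let $S$ and an observed level $\alpha$ attain $OPT(F,k)$. Put $k'=|S|$ and $b=\alpha k'$, and let $x$ be the excess of $S$.

*Case 1: $x\le3K\sqrt{b\log n}$.* The optimum is $O(\log n)$ for $BJ$ by (1), and $O(\sqrt{\log n})$ for $HC$. A single node suffices.

*Case 2: $x\ge16b$.* At level $\alpha$, the negative weights of $k'$ nodes total at most $b$ in absolute value. By (6), the output has excess at least $x/8-b\ge x/16$.

*Case 3: $3K\sqrt{b\log n}<x<16b$.* Then $b\ge1$ and $x\ge1$, so $\alpha\ge1/n$. Let $\alpha'$ be the smallest grid level with $\alpha'\ge\alpha$. We have $\alpha'\le2\alpha$, and the excess of $S$ at level $\alpha'$ is at least $x-n^{-2}\ge x/2$. At this level, $\alpha/2\le\sigma^2\le2\alpha$. So Theorem 4.7 applies with $y=x/2$, and the output has excess at least $c_1x/2$.

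In Cases 2 and 3 we have found a connected set with at most $|S|$ nodes and excess at least $c'x$ at a level at most $2\alpha$, where $c'\in(0,1]$ is absolute. Its $HC$ score is at least $c'/2$ times that of $(S,\alpha)$. By (1) and concavity of the logarithm, its $BJ$ score is at least

$$\tfrac12c'x\log\!\Big(1+\frac{c'x}{2b}\Big)\ \ge\ \frac{c'^2}4\,x\log(1+x/b),$$

which is at least $c'^2/12$ times that of $(S,\alpha)$. □

## 5 ALGORITHMS FOR PARAMETRIC SCAN STATISTICS

Theorem 4.7 applies directly to Gaussian noise. The only change is in the use of (6), because negative weights are now unbounded.

**Proof of Theorem 3.3(b).** Run TreeScan for every $k'\le k$, and return the best of the outputs and the single nodes. With probability $1-O(1/n)$, Theorem 4.7 holds with $\sigma=1$, and $\max_vX_v\ge\sqrt{\log n}$.

Condition on all the positive parts $(X_v)_+$. This fixes the subtree $T$ in (6) for each $k'$. The negative parts are conditionally independent. Each is either zero or distributed as $N(-\theta_v,1)$ conditioned to be nonnegative. Since $\theta_v\ge0$, the latter law has a nonincreasing likelihood ratio with respect to the law of $|N(0,1)|$, and so is stochastically smaller. Gaussian concentration gives

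$$\sum_{v\in T}(X_v)_-\le k'+2\sqrt{k'\log n}$$

for all $k'\le n$, except with probability $1/n$.

Let $S$ be optimal, with $k'=|S|$ and $x=X(S)$. If $x\le K\sqrt{k'\log n}$, a single node suffices. Otherwise, if $x\le32k'$, Theorem 4.7 gives weight at least $c_1x$. In the remaining case, $X(T)\ge x/8-x/32-x/32=x/16$. In the last two cases the output has at most $|S|$ nodes, so its score is $\Omega(EMS(S))$. □

## 6 CONCLUSIONS

The data model changes the approximability of the connected Berk–Jones statistic from nearly the worst possible to a constant. With semi-random p-values, a constant factor is achievable in polynomial time on every graph and for every size bound. No polynomial-time algorithm can bring that factor arbitrarily close to 1 on all graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three problems remain open. The first is to find the best constant, since the one proved here is far too small to certify a practical computation. The second is to allow unequal baseline counts, which would require weighted versions of Lemma 4.1(a) and (d). The third is to allow dependent or conservative null p-values.

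## APPENDIX

## A HARDNESS OF APPROXIMATING THE BERK–JONES STATISTIC

### A.1 Proof of Theorem 3.1

We use only the p-values $1/2$ and $1$, and give these nodes values $+1$ and $-1$, respectively. The excess of a set at level $1/2$ is half its value. Smaller levels have no significant nodes.

Take a Set Cover instance with $e\ge2$ elements, $f$ sets that together cover them, and budget $h\le f$. Build a gadget as follows.

- Start with a path of $(f+1)e-h-1$ negative nodes.
- Join its last node to one negative node for each set.
- For each element, add a positive node with $f$ positive leaves, and join it to the sets that contain the element.

Consider connected subsets that contain the first node of the path. Those that do not contain the whole path have negative value. Among the others it is best to cover every element, because an element is worth $f+1$ and a set costs 1. Their largest value is therefore $h+1$ minus the minimum size of a cover.

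Let the gadget have $s$ nodes. Join the first nodes of $M$ copies to a negative root, so that $n=Ms+1$.

If a cover of size at most $h$ exists, some connected set has value at least $M-1$. By Pinsker's inequality, it scores at least $(M-1)^2/(2n)\ge n/(8s^2)$ for $M\ge3$. If no such cover exists, every connected set that contains the root has negative value and score 0. Every other connected set lies in one gadget and scores at most $s$.

The ratio $n/(8s^3)$ exceeds $n^{1-\epsilon}$ when $M=s^{\lceil4/\epsilon\rceil}$ and $s>8$. □

### A.2 Proof of Theorem 3.2

Petrank (1994) proved that, for some $\gamma\in(0,1)$, it is NP-hard to distinguish the following two kinds of systems of triples on $u$ elements. In a *yes* instance, some disjoint triples cover all elements. In a *no* instance, disjoint triples cover at most $(1-\gamma)u$ elements.

We first show that if $s$ triples of a no instance cover $j\ge1$ given elements, then

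$$\frac{j^2}{j+s}\le\Big(1-\frac\gamma{17}\Big)\frac{3u}4.\tag{7}$$

If $j\le(1-\gamma/2)u$, this follows from $s\ge j/3$. Otherwise, a maximal disjoint subfamily has $d\le(1-\gamma)u/3\le(1-\gamma/2)j/3$ triples. Each other triple adds at most two elements, so $j\le2s+d$. Thus $s\ge j/3+\gamma j/12$, which gives (7).

**The graph.** Create a hub, a node for each triple, and a node for each element. Join the hub to each triple, and each triple to its elements, by paths with $L$ inner nodes. Attach $D$ leaves to each element. Take $D=u^{20}$ and $L=\lceil\sqrt u\rceil D$, so that $n=O(u^{23.5})$. Draw independent uniform p-values, generating their bits on demand. Put

$$\beta=\frac{\alpha_{\max}(1-\alpha_{\max})D^2}{2L},\qquad\text{so that }\ \beta u=\Theta(D\sqrt u).$$

Asymptotics below are for $u\to\infty$.

For a fixed set $A$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\sup_\alpha\big|W(A,\alpha)-\alpha|A|\big|\le2\sqrt{|A|\log n}$ except with probability $2n^{-8}$. With probability $1-o(1)$, this holds for $V$, for the leaf set of each element, and for every interval of every path, and also $\min_vp(v)\ge n^{-2}$. Assume these events.

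We use one more estimate. When the excess $x>0$ satisfies $x=o(\alpha|S|)$, Taylor's theorem gives, uniformly in $\alpha\le1/2$,

$$|S|\,KL\big(W(S,\alpha)/|S|,\alpha\big)=(1+o(1))\frac{x^2}{2\alpha(1-\alpha)|S|}.\tag{8}$$

**Yes instances.** Take the hub, the triples of an exact cover, all elements, the $4u/3$ paths joining them, and all leaves significant at level $\alpha_{\max}$. This set has $(1+o(1))\,4uL/3$ nodes and excess $(1+o(1))\,u\,\alpha_{\max}(1-\alpha_{\max})D$. By (8), it scores at least $(1-o(1))\,3\beta u/4$.

**No instances.** Let $S$ be connected, with $j$ element nodes and $s$ triple nodes. At a level $\alpha<u^{-5}$, its score is at most $2W(V,u^{-5})\log n=o(D)$.

Now let $\alpha\ge u^{-5}$. The set $S$ meets each path in at most two intervals, so its excess satisfies

$$x\le j\alpha(1-\alpha)D+O\big(u^3\sqrt{L\log n}\big)=j\alpha(1-\alpha)D+o(\alpha D).$$

If $j\le1$, then (1) bounds the score by $O(\alpha D\log(1+1/\alpha))=O(D)=o(\beta u)$.

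If $j\ge2$, the triples in $S$ cover the elements in $S$, and $S$ contains at least $j+s-1\ge j$ whole paths. So $x=o(\alpha|S|)$, and (8) bounds the score by

$$(1+o(1))\,\frac{\beta j^2}{j+s-1}\ \le\ (1+o(1))\,\beta\Big(\frac{j^2}{j+s}+1\Big).$$

By (7), every connected set therefore scores at most $(1-\gamma/17+o(1))\,3\beta u/4$.

Take $\delta=\gamma/20$. The score of the algorithm's output then distinguishes the two cases with probability at least $2/3-o(1)$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. □
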